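\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Kcap}{cap}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{\LARGE \bf Near-Maximal Explicit Safety Filters for Linear Systems\\ and the Number of Affine Barriers They Need}
\author{Claude}
\date{Autonomous unpublished manuscript}
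\maketitle

\begin{abstract}
Affine control barrier functions (CBFs) give closed-form safety filters
when their input-space normals form independent parallel families, but
they can be incompatible for every gain. We bound the cost of redesigning
them. Consider a stabilizable linear system with $n\geq2$ states and $m$
box-constrained inputs, whose affine constraints hold strictly at the
origin and whose maximal safe set is bounded. We show that
$\eps^{-(n+\beta)/2-o(1)}$ jointly feasible affine CBFs recover this set
up to the scaling $1-\eps$, where $\beta\leq m(1+\ln n)$ is determined
by the controllability indices. The standard approximation argument gives
the exponent $n-1$, and a single-input example requires $n/2$. For a
bounded number of inputs, the optimal worst-case exponent is therefore
$n/2+O(\log n)$. Each CBF inequality can moreover be replaced by $2m$
affine bounds on individual inputs. The resulting componentwise
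saturation is persistently feasible and passes every admissible nominal
input on the scaled set, whatever the directions and relative degrees of
the original constraints.
\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) and high-order control barrier functions
(HOCBFs) turn state constraints into input inequalities, which a safety
filter enforces through a quadratic program (QP) \cite{Ames17,Xiao22}.
A useful filter should remain feasible under actuator limits, be simple
to evaluate, and intervene only near the boundary of the maximal safe
set. This paper asks whether affine barriers can meet all three
requirements for a linear system, and how many of them are needed.

Feasibility of a given family of barriers can be certified by vertex
tests \cite{Mousavi25}, although the related problem of verifying
discrete-time controlled invariance from a halfspace description is
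coNP-complete \cite{Villanueva26}. Closed-form filters are available
under structural assumptions on the constraints
\cite{Lavretsky25,Cohen25}. Our starting point is the work of Mousavi,
Cohen, Mestres, and Ames \cite{Mousavi26}. For affine HOCBFs whose
input-space normals form independent parallel families, they obtain a
saturation filter and an exact certificate of its feasibility. They also
identify obstructions that no final gain removes. In that case, or when
the directions are dependent, their construction requires new barriers.

The classical candidates for such barriers are the facets of a controlled
invariant polytope \cite{Gutman86,Blanchini96,Blanchini15}. Near-maximal
polytopes are obtained from an Euler discretization. Giving up a fraction
$\eps$ of the safe set allows an Euler step of order $\eps$, with a
margin of order $\eps^2$ per step. A convex body can be approximated
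within $\eta$ using $O(\eta^{-(n-1)/2})$ facets \cite{Dudley74,Arya22},
so this argument gives $O(\eps^{-(n-1)})$ barriers. We know of no better
general upper bound. The construction here approximates the set only once
per unit of time and follows trajectories in between. The difficulty is
to bound the number of facets of their convex hull.

For stabilizable systems with box actuator limits, constraints that hold
strictly at the origin, and a bounded maximal safe set, the contributions
are:
\begin{itemize}
\item We construct $\eps^{-(n+\beta)/2-o(1)}$ affine CBFs, with
$\beta\leq m(1+\ln n)$, that are jointly feasible on a set containing
$1-\eps$ times the maximal safe set (Theorem~\ref{thm:main}). No
smoothness of that set and no bound on the number of input switchings
are assumed.

\item We enforce these CBFs through $m$ parallel families of affine
input bounds. The saturation filter of \cite{Mousavi26} can thus be made
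persistently feasible and near-maximal for every such system
(Corollary~\ref{cor:filter}).

\item A volume argument shows that the exponent cannot be less than
$n/2$ in general (Proposition~\ref{prop:lower}). For a bounded number
of inputs, this determines the worst-case exponent up to an additive
term of order $\log n$.
\end{itemize}
The facet count uses three known ideas: economical cap coverings
\cite{Barany88,Arya22}, counting faces through caps that contain few
randomly perturbed points \cite{Devillers16}, and exponentially
distributed shifts \cite{Miller15}. Perturbing the vertices independently
by $\eps$ would destroy invariance, so we perturb whole pieces of
trajectories on several time scales.

\section{Problem Formulation}
\label{sec:problem}

\noindent\textbf{Notation.}
The Euclidean norm is $|\cdot|$ and its unit ball is $\Ball$. The support
function of $K$ is $\sigma_K(q):=\max_{x\in K}q^\top x$, and its polar is
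$K^\circ:=\{q:\sigma_K(q)\leq1\}$. Sums of sets are Minkowski sums.
We set $\sat_{[a,b]}(z):=\min\{\max\{z,a\},b\}$, componentwise.
A polytope is \emph{simplicial} if all its facets are simplices.
Ellipsoids are centered at the origin. By John's theorem \cite{John48},
every convex body $Y\subset\R^n$ satisfies
$w+E\subseteq Y\subseteq w+nE$ for some point $w$ and ellipsoid $E$,
with $w=0$ if $Y=-Y$. We call $E$ the John ellipsoid of $Y$.

We study the system
\begin{equation}
\dot x=Ax+Bu,\qquad u\in\mathcal U=[\underline u,\overline u],
\label{eq:dyn}
\end{equation}
with $x\in\R^n$, $n\geq2$, and $u\in\R^m$. A set is \emph{controlled
invariant} if, from each of its points, some measurable input with values
in $\mathcal U$ keeps the state in the set for all $t\geq0$.

\begin{assumption}
\label{ass:main}
The pair $(A,B)$ is stabilizable, the box $\mathcal U$ is bounded, and
$\mathcal V\subset\R^n$ is compact, convex, and controlled invariant.
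Both $\mathcal U$ and $\mathcal V$ contain the origin in their interiors.
\end{assumption}

The main instance is the following. Let $\mathcal C$ be a polyhedron of
state constraints with the origin in its interior. Its \emph{maximal safe
set} is its largest controlled invariant subset. This set is convex and
closed \cite{Aubin91}, and by stabilizability it contains a small
Lyapunov ellipsoid. Whenever it is bounded, it can serve as $\mathcal V$.

Given affine functions $h_i(x)=1-a_i^\top x$, let
$\mathcal S:=\{x:h_i(x)\geq0\ \forall i\}$. We say that $\mathcal S$ is
\emph{feasible with gain} $\gamma>0$ if, for every $x\in\mathcal S$, some
$u\in\mathcal U$ satisfies all the CBF inequalities
\begin{equation}
-a_i^\top(Ax+Bu)+\gamma h_i(x)\geq0.
\label{eq:cbf}
\end{equation}
These inequalities are jointly equivalent to
\begin{equation}
x+\gamma^{-1}(Ax+Bu)\in\mathcal S.
\label{eq:euler}
\end{equation}
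A feasible polytope is controlled invariant \cite{Blanchini15}.
Let $N(\eps)$ be the least number of facets of a controlled invariant
polytope $\mathcal S$ such that
\begin{equation}
(1-\eps)\mathcal V\subseteq\mathcal S\subseteq\mathcal V.
\label{eq:sandwich}
\end{equation}
A design with $p$ affine HOCBFs and linear gains that is feasible on its
admissible set also defines a controlled invariant polyhedron, with at
most $np$ facets. Lower bounds on $N(\eps)$ therefore apply to such
designs, up to the factor $n$.

\begin{problem}
\label{problem}
Under Assumption~\ref{ass:main}, bound the growth of $N(\eps)$ as
$\eps\to0$, and enforce a set satisfying \eqref{eq:sandwich} by a
persistently feasible saturation filter.
\end{problem}

Our bound involves the controllability subspaces $\mathcal R_0:=\{0\}$
and $\mathcal R_j:=\operatorname{im}[\,B\ AB\ \cdots\ A^{j-1}B\,]$ through
\begin{equation}
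\beta:=\sum_{j=1}^n\frac{\dim\mathcal R_j-\dim\mathcal R_{j-1}}{j}.
\label{eq:beta}
\end{equation}
Each numerator is at most $m$, so $\beta\leq m(1+\ln n)$.

The next example shows why the directional structure must be imposed on
the input bounds rather than on the barriers.

\begin{example}
\label{ex:triangle}
Let $\dot x=u$ in $\R^2$, and let $\mathcal C$ be a triangle around the
origin. Then $\mathcal C$ is its own maximal safe set. The input-space
normal of an affine barrier is its gradient. If these normals form
independent parallel families, the admissible set is a parallelogram, and
it covers at most half the area of $\mathcal C$.
\end{example}

\section{Feasible Affine Barriers for Near-Maximal Sets}
\label{sec:upper}

This section first builds a random feasible polytope. We then divide the
unit normals into groups and show that each group exposes only a few
vertices, which bounds the number of facets.

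Fix an integer $L\geq1$. The letter $c$ denotes positive constants that
may change between occurrences and depend only on
$(A,B,\mathcal U,\mathcal V)$ and $L$. The parameter $\lambda>0$ is
sufficiently small, and it will be proportional to $\eps$. After scaling
the state, we may assume $2\Ball\subseteq\mathcal V\subseteq R\Ball$.

\subsection{A Polytope Spanned by Trajectories}

We begin with the standard exchange of size for a contraction margin.

\begin{lemma}
\label{lem:margin}
There is $r_0>0$ such that, for every $\lambda\in(0,r_0)$, some compact
convex set $\mathcal K$ with
$(1-\lambda/r_0)\mathcal V\subseteq\mathcal K\subseteq\mathcal V$ is
controlled invariant for
\begin{equation}
\dot z=(A+\lambda I_n)z+Bu,\qquad u\in\mathcal U.
\label{eq:shifted}
\end{equation}
\end{lemma}

\begin{proof}
Choose $F$ with $A+BF$ Hurwitz, and a strict Lyapunov ellipsoid
$\mathcal E\subseteq\mathcal V$ with $F\mathcal E\subseteq\mathcal U$.
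For small $r_0$, the vector $(A+BF)e+r_0z$ points strictly into
$\mathcal E$ for all $e\in\partial\mathcal E$ and $z\in\mathcal V$. Put
$\vartheta:=\lambda/r_0$ and
$\mathcal K:=(1-\vartheta)\mathcal V+\vartheta\mathcal E$. Let $x(t)$ be
a trajectory in $\mathcal V$ with input $v(t)\in\mathcal U$, and solve
\[
\dot e=(A+BF)e+r_0z,\qquad z=(1-\vartheta)x+\vartheta e,
\]
from $e(0)\in\mathcal E$. Then $e(t)\in\mathcal E$, so
$z(t)\in\mathcal K$. Moreover, $z$ satisfies \eqref{eq:shifted} with
$u=(1-\vartheta)v+\vartheta Fe\in\mathcal U$.
\end{proof}

For small $\lambda$, we have $\Ball\subseteq\mathcal K$. Choose
$N_0\leq c\lambda^{-n}$ points of $\mathcal K$ such that every point of
$\mathcal K$ is within $\lambda/8$ of one of them. Their convex hull
contains $(1-\lambda/8)\mathcal K$. Let $z_k:[0,1]\to\mathcal K$,
$k=1,\ldots,N_0$, be trajectories of \eqref{eq:shifted} starting at these
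points. They are uniformly Lipschitz. Hence, if $\bar u\in\mathcal U$ is
the mean input on $[t,t+\tau]\subseteq[0,1]$, then
\begin{equation}
\bigl|z_k(t)+\tau(Az_k(t)+B\bar u)-e^{-\lambda\tau}z_k(t+\tau)\bigr|
\leq c_0\tau^2
\label{eq:euler_error}
\end{equation}
for a constant $c_0\geq1$. Define
\begin{equation}
M:=\bigl\lceil(12c_0/\lambda)^{1/L}\bigr\rceil,\qquad
\tau:=M^{-L},
\label{eq:tau}
\end{equation}
so that $\lambda/c\leq\tau\leq\lambda/(12c_0)$, and let
$\mathcal T:=\{0,\tau,\ldots,1-\tau\}$.

A \emph{window} of length $T\in\{1,M^{-1},\ldots,M^{-L}\}$ is a nonempty
set $J=\mathcal T\cap[lT,(l+1)T)$ with integer $l$. Its \emph{parity} is
that of $l$, and its length is denoted by $T_J$. Windows of length $\tau$
are singletons. Every other window is the union of $M$ \emph{children} of
length $T_J/M$. Let
\[
\psi_J(t):=\max\{0,\,1-\dist(t,J)/T_J\}.
\]
This function equals one on $J$, and it vanishes on all other windows of
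the same length and parity.

Let $\xi_{k,J}$ be independent exponential random variables of mean one,
and set
\[
\Xi:=\ln(8N_0/\tau),\qquad \mu:=\frac{\lambda}{36(L+1)\Xi}.
\]
Note that $\Xi\leq c\ln(1/\lambda)$. For $t\in\mathcal T\cup\{1\}$, define
\begin{equation}
\begin{aligned}
D_k(t)&:=\frac{\lambda t}{2}+\mu\sum_J T_J\,(\Xi-\xi_{k,J})\,\psi_J(t),\\
y_{k,t}&:=e^{-D_k(t)}z_k(t),
\end{aligned}
\label{eq:vertices}
\end{equation}
and let
$\mathcal S:=\conv\{y_{k,t}:k\leq N_0,\ t\in\mathcal T\}$.

Let $\mathcal G$ be the event that all $\xi_{k,J}$ are at most $\Xi$.
There are at most $2N_0/\tau$ variables, so $\Pr(\mathcal G)\geq3/4$.
Each $T_J\psi_J$ is $1$-Lipschitz, and at most three of each length are
nonzero at any $t$. On $\mathcal G$, it follows that
\begin{equation}
\begin{gathered}
0\leq D_k(t)\leq\lambda,\quad D_k(0)\leq\lambda/8,\quad
D_k(1)\geq\lambda/2,\\
|D_k(t)-D_k(t')|\leq\tfrac23\lambda|t-t'|.
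\end{gathered}
\label{eq:depth}
\end{equation}

The next result shows that the perturbation preserves feasibility.

\begin{lemma}
\label{lem:feasible}
On $\mathcal G$, the polytope $\mathcal S$ satisfies
$(1-\lambda/4)\mathcal K\subseteq\mathcal S\subseteq\mathcal K$, is
feasible with gain $1/\tau$, and is almost surely simplicial.
\end{lemma}

\begin{proof}
The inclusions follow from $D_k\geq0$ and
$e^{-\lambda/8}(1-\lambda/8)\geq1-\lambda/4$. In particular,
$\frac12\Ball\subseteq\mathcal S$ and
$y_{k,1}\in e^{-\lambda/2}\mathcal K\subseteq\mathcal S$.

For $t\in\mathcal T$, multiply \eqref{eq:euler_error} by $e^{-D_k(t)}$
and take $u=e^{-D_k(t)}\bar u\in\mathcal U$. By \eqref{eq:depth},
\[
y_{k,t}+\tau(Ay_{k,t}+Bu)\in\omega\,y_{k,t+\tau}+c_0\tau^2\Ball,
\]
where $0<\omega\leq e^{-\lambda\tau/3}\leq1-\lambda\tau/6$. The right
side lies in $(\omega+2c_0\tau^2)\mathcal S\subseteq\mathcal S$. Thus
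\eqref{eq:euler} can be met at every vertex, and by convexity throughout
$\mathcal S$.

A facet that is not a simplex has $n$ linearly independent vertices and a
further vertex $y_{k,t}$. Varying $\xi_{k,\{t\}}$ moves only $y_{k,t}$,
along a ray from the origin. This ray meets the hyperplane through the
other $n$ points at most once, so the event has probability zero.
\end{proof}

\subsection{Grouping the Facet Normals}

The objects in this subsection do not depend on the random variables.
Put $\delta:=\sqrt{R\lambda}$. For a unit vector $q$, define
\[
\Kcap(q):=\{x\in\mathcal K:q^\top x\geq\sigma_{\mathcal K}(q)-\delta^2\}.
\]
The following lemma is a form of the economical cap covering of
$\mathcal K+\Ball$; compare \cite{Dudley74,Barany88}. We include a proof
because we need a bound on total volume.

\begin{lemma}
\label{lem:cover}
There are finitely many unit vectors $q_\alpha$, points
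$x_\alpha\in c\Ball$, and ellipsoids $E_\alpha\supseteq\delta\Ball$, with
\begin{equation}
\sum_\alpha\vol E_\alpha\leq c\delta,
\label{eq:total_volume}
\end{equation}
such that every unit vector $q$ satisfies, for some $\alpha$,
\begin{equation}
\Kcap(q)\subseteq x_\alpha+E_\alpha,\qquad
q-q_\alpha\in c\delta^2E_\alpha^\circ.
\label{eq:class}
\end{equation}
\end{lemma}

\begin{proof}
For $|q|=1$, consider the convex function
\[
\begin{aligned}
G_q(y)&:=\min_{x\in\mathcal K}
\bigl\{\tfrac12|y-x-q|^2+\sigma_{\mathcal K}(q)-q^\top x\bigr\}\\
&\phantom{:}=\tfrac12\dist(y,\mathcal K)^2-q^\top y
+\sigma_{\mathcal K}(q)+\tfrac12.
\end{aligned}
\]
Its minimum is zero, and $G_q-G_{q'}$ is affine with gradient $q'-q$.
The set $\Omega_q:=\{G_q\leq\delta^2\}$ contains $\Kcap(q)+q$ and a ball
of radius $\delta$. It is contained in
$\Kcap(q)+q+\sqrt2\,\delta\Ball$, and hence in the shell
$\{y:|\dist(y,\mathcal K)-1|\leq3\delta\}$. By Steiner's formula, this
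shell has volume at most $c\delta$.

Write $w_q+E_q\subseteq\Omega_q\subseteq w_q+nE_q$, so that
$E_q\supseteq(\delta/n)\Ball$. Choose a maximal family of unit vectors
$q_\alpha$ for which the sets $w_q+\frac12E_q$ are pairwise disjoint.
It is finite, and its ellipsoids have total volume at most $c\delta$.

For any unit $q$, the set $w_q+\frac12E_q$ shares a point $v$ with the
set of some $q_\alpha$. Let $(s,s')$ be $(q,q_\alpha)$ or $(q_\alpha,q)$,
and let $e\in\frac12E_{s'}$. Then $v\pm e\in\Omega_{s'}$. Since $G_s$ and
$G_{s'}$ have the same second differences,
\[
G_s(v+e)+G_s(v-e)\leq2G_s(v)+2\delta^2\leq4\delta^2.
\]
Contracting $v\pm e$ by the factor $1/4$ toward a zero of $G_s$ gives two
points of $\Omega_s$ that differ by $e/2$. Hence
$E_{s'}\subseteq8nE_s$. Evaluating $G_s-G_{s'}$ at $v\pm e$ also gives
$2|(s'-s)^\top e|\leq5\delta^2$.

Consequently, $E_q\subseteq8nE_{q_\alpha}$ and
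$q-q_\alpha\in5\delta^2E_{q_\alpha}^\circ\subseteq5n^2E_{q_\alpha}$. This
yields
\[
\Kcap(q)\subseteq\Omega_q-q\subseteq w_{q_\alpha}-q_\alpha+cE_{q_\alpha}.
\]
Take $x_\alpha:=w_{q_\alpha}-q_\alpha$ and $E_\alpha:=cE_{q_\alpha}$, with
$c\geq n$.
\end{proof}

We next describe how a trajectory can move between its visits to
$x_\alpha+E_\alpha$. For $0<T\leq1$, define the symmetric convex sets
\begin{equation}
\begin{aligned}
W_T&:=\sum_{j=0}^{n-1}T^jA^jB\,\Ball,\\
Y_\alpha&:=E_\alpha+AE_\alpha+[-1,1]\,Ax_\alpha,\\
Z_\alpha&:=\overline{\conv}\bigcup_{0<T\leq1}
\bigl((Y_\alpha+W_T)\cap T^{-1}Y_\alpha\bigr).
\end{aligned}
\label{eq:Z}
\end{equation}
They satisfy
$\delta\Ball\subseteq E_\alpha\subseteq Y_\alpha\subseteq Z_\alpha$.
A trajectory may enter and leave $x_\alpha+E_\alpha$ arbitrarily often.
The next result shows that its visits nevertheless form a bounded number
of clusters in each window.

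\begin{lemma}
\label{lem:clusters}
There is an integer $\nu$, depending only on $A$, with the following
property. For every $\alpha$, $k$, and window $J$, the set
$\{t\in J:z_k(t)\in x_\alpha+E_\alpha\}$ can be partitioned into at most
$\nu$ clusters such that
\begin{equation}
z_k(t)-z_k(t')\in cT_JZ_\alpha
\label{eq:chord}
\end{equation}
whenever $t$ and $t'$ belong to the same cluster.
\end{lemma}

\begin{proof}
We omit the indices. Let $T=T_J$, $t_0=\min J$, and
$b(t):=Ae^{(t-t_0)A}z(t_0)$. For $t\in[t_0,t_0+T]$,
\[
Az(t)-b(t)=\int_{t_0}^tAe^{(t-s)A}\bigl(Bu(s)+\lambda z(s)\bigr)\,ds.
\]
Expand the exponential, and reduce the powers $A^j$ with $j\geq n$ by the
Cayley--Hamilton theorem. The input term then lies in $cW_T$. Also,
$Bu\in cW_T$ and $\lambda\Ball\subseteq Y$. Thus both $Az-b$ and
$\dot z-b$ lie in $c(Y+W_T)$.

Let $\|\cdot\|$ be the norm whose unit ball is the John ellipsoid of
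$Y+W_T$. If $z(t)\in x_\alpha+E_\alpha$, then $Az(t)\in Y$, so
$\|b(t)\|\leq c_1$ for a constant $c_1$. The function
$\phi:=\|b\|^2-c_1^2$ is affine in $bb^\top$. It therefore solves a monic
homogeneous linear differential equation whose order $d$ and constant
coefficients depend only on $A$. If $\phi$ has $d$ zeros in an interval
of length $l$, Rolle's theorem gives
$\sup|\phi^{(j)}|\leq l\sup|\phi^{(j+1)}|$ there for $j<d$. For $l$ below
a threshold depending only on $A$, the equation then forces
$\phi\equiv0$.

It follows that $\{t\in[t_0,t_0+T]:\phi(t)\leq0\}$ consists of at most
$\nu$ intervals, and these define the clusters. On each of them,
$\dot z\in c(Y+W_T)$ almost everywhere. For two times in one cluster,
$z(t)-z(t')$ thus lies in $cT(Y+W_T)$. It also lies in
$2E_\alpha\subseteq2Y$, which proves \eqref{eq:chord}.
\end{proof}

The size of $Z_\alpha$ determines the exponent.

\begin{lemma}
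\label{lem:volume}
The sets \eqref{eq:Z} satisfy
\[
\sum_\alpha\frac{\vol Z_\alpha}{\vol E_\alpha}\leq c\,\delta^{-n-\beta}.
\]
\end{lemma}

\begin{proof}
We omit $\alpha$. Since $E\supseteq\delta\Ball$, the set $E$, and hence
$AE$, can be covered by $c\delta^{-n}\vol E$ balls of radius $\delta$.
The segment $[-1,1]Ax_\alpha$ needs at most $c/\delta$ such balls. So $Y$
is covered by $c\delta^{-n-1}\vol E$ translates of $3E$, and
\begin{equation}
\vol Y\leq c\,\delta^{-n-1}(\vol E)^2.
\label{eq:volY}
\end{equation}

Fix $0\leq j<n$ and put $\rho_j:=\delta^{-1/(j+1)}\geq1$. We have
$W_T\subseteq\mathcal R_j+cT^j\delta^{-1}Y$. If $T\leq1/\rho_j$, then
$T^j\delta^{-1}\leq\rho_j$. Otherwise, $T^{-1}Y\subseteq\rho_jY$.
Therefore,
\[
Z\subseteq\mathcal R_j+c\rho_jY\quad(0\leq j<n),\qquad
Z\subseteq\mathcal R_n+Y.
\]
Choose a basis that is orthonormal with respect to the John ellipsoid of
$Y$ and adapted to $\mathcal R_1\subseteq\cdots\subseteq\mathcal R_n$.
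On $Z$, the coordinates added between $\mathcal R_j$ and
$\mathcal R_{j+1}$ are bounded by $c\rho_j$, and those outside
$\mathcal R_n$ are bounded by $c$. By \eqref{eq:beta},
$\vol Z\leq c\delta^{-\beta}\vol Y$. The claim follows from
\eqref{eq:volY} and \eqref{eq:total_volume}.
\end{proof}

Assign each unit vector to an index $\alpha$ satisfying \eqref{eq:class}.
Divide the vectors assigned to $\alpha$ into \emph{groups} such that any
two members $q,q'$ of a group satisfy
\begin{equation}
|(q-q')^\top v|\leq\mu/M,\qquad\forall v\in Z_\alpha.
\label{eq:group}
\end{equation}
To count the groups, let $\widehat Z\supseteq Z_\alpha$ be $n$ times the
John ellipsoid of $Z_\alpha$. Take a maximal $\mu/(2M)$-separated subset
of $q_\alpha+c\delta^2E_\alpha^\circ$ in the norm with unit ball
$\widehat Z^\circ\subseteq E_\alpha^\circ$, and group the vectors by a
nearest point of this subset. By comparison of volumes, there are at most
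$c(\delta^2M/\mu)^n\vol Z_\alpha/\vol E_\alpha$ such points. Since
$\delta^2/\mu\leq c\,\Xi$, Lemma~\ref{lem:volume} bounds the total number
of groups by
\begin{equation}
c\,(M\Xi)^n\delta^{-n-\beta}.
\label{eq:group_count}
\end{equation}

\subsection{Counting the Facets}

We use the following known property of exponential shifts
\cite{Miller15}.

\begin{lemma}
\label{lem:race}
Let $s_1,s_2,\ldots$ be finitely many real numbers, and let the $\xi_i$
be independent exponential variables of mean one. For $b>0$ and an
integer $r\geq1$, the probability that more than $r$ of the numbers
$s_i+\xi_i$ are within $b$ of their maximum is at most $(1-e^{-b})^r$.
\end{lemma}

\begin{proof}
Condition on the $(r+1)$st largest value $v$ and on the set of $r$
indices above it. By memorylessness, their values exceed $\max\{v,s_i\}$
by independent exponential variables. The event requires each of these
to be at most $b$.
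\end{proof}

We can now prove the main result.

\begin{theorem}[Number of feasible affine barriers]
\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\theta>0$. There is $C>0$
such that, for every sufficiently small $\eps>0$, some simplicial
polytope $\mathcal S$ satisfies \eqref{eq:sandwich}, is feasible with a
common gain $\gamma\leq C/\eps$, and has at most
\begin{equation}
C\,\eps^{-(n+\beta)/2-\theta}
\label{eq:main}
\end{equation}
facets. The constant $C$ depends on $(A,B,\mathcal U,\mathcal V)$ and
$\theta$.
\end{theorem}

\begin{proof}
Take $L>n/\theta$ and $\lambda=\eps/(1/4+1/r_0)$. By
Lemmas~\ref{lem:margin} and~\ref{lem:feasible}, it suffices to show that,
with positive probability, $\mathcal G$ occurs and \eqref{eq:main} bounds
the number of facets.

\emph{Step 1: Leading trajectories and windows.}
Fix a group, its index $\alpha$, and a member $q_0$. By \eqref{eq:group},
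any two members satisfy
\begin{equation}
|q-q'|\leq\mu/(M\delta)\leq\delta.
\label{eq:close}
\end{equation}
Let $\mathcal N$ be the set of pairs $(k,t)$, with $t\in\mathcal T$, such
that $z_k(t)\in\Kcap(q)$ for some member $q$. For these pairs,
$z_k(t)\in x_\alpha+E_\alpha$ and
$q_0^\top z_k(t)\geq1-\delta^2-R\delta\geq1/2$. Define their score by
$\ln(q_0^\top y_{k,t})$. The score of a nonempty subset of $\mathcal N$
is the largest score of its elements. Let $c_2$ be a constant fixed in
Step~2.

Give trajectory $k$ the score of $\{(k,t)\in\mathcal N\}$, if this set is
nonempty. Call $k$ \emph{leading} if its score is within $c_2\mu$ of the
largest one. Conditionally on all variables other than the
$\xi_{k,\mathcal T}$, these scores have the form
$\mathrm{const}_k+\mu\xi_{k,\mathcal T}$.

Next fix $k$, a window $J$ of length $T>\tau$, one of its clusters $Q$
from Lemma~\ref{lem:clusters}, and a parity. Give each child $J'$ of that
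parity the score of $\{(k,t)\in\mathcal N:t\in Q\cap J'\}$, if this set
is nonempty. Call $J'$ \emph{leading} if its score is within $c_2\mu T/M$
of the largest one in this comparison. The function $\psi_{J'}$ equals
one on $J'$ and vanishes on the other children being compared.
Conditionally on all variables other than their $\xi_{k,J'}$, the scores
thus have the form $\mathrm{const}_{J'}+(\mu T/M)\xi_{k,J'}$.

Over all groups, there are at most $\lambda^{-c}$ comparisons. By
Lemma~\ref{lem:race}, we can choose an integer $r\leq c\ln(1/\lambda)$
such that, with probability at least $3/4$, each comparison has at most
$r$ leading entries. With probability at least $1/2$, both this event and
$\mathcal G$ occur. Assume from now on that they do.

\emph{Step 2: Exposed vertices are leading on every scale.}
Suppose that $y=y_{k,t}$ maximizes $q^\top x$ over $\mathcal S$ for some
member $q$ of the group. Then
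\[
q^\top z_k(t)\geq\sigma_{\mathcal S}(q)
\geq(1-\lambda/4)\sigma_{\mathcal K}(q),
\]
so $(k,t)\in\mathcal N$. Consider any $y'=y_{k',t'}$ with
$(k',t')\in\mathcal N$ and
\begin{equation}
z_k(t)-z_{k'}(t')\in cTZ_\alpha,\quad
|D_k(t)-D_{k'}(t')|\leq\lambda T.
\label{eq:pair}
\end{equation}
Maximality of $y$, \eqref{eq:group}, and \eqref{eq:close} give
\[
\begin{aligned}
q_0^\top(y'-y)&\leq(q-q_0)^\top(y-y')\\
&\leq\frac{cT\mu}{M}+\lambda TR\,\frac{\mu}{M\delta}
\leq\frac{cT\mu}{M}.
\end{aligned}
\]
Since $q_0^\top y\geq1/4$, the score of $(k',t')$ exceeds that of $(k,t)$
by at most $c_2\mu T/M$. This fixes $c_2$.

Condition \eqref{eq:pair} holds with $T=1$ for every pair in
$\mathcal N$, so $k$ is leading. By \eqref{eq:chord} and
\eqref{eq:depth}, it also holds with $T=T_J$ when $k'=k$ and $t,t'$ lie
in the same cluster of a window $J$. Hence, for every window $J\ni t$
with $T_J>\tau$, the child containing $t$ is leading in one of the at
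most $2\nu$ comparisons associated with $k$ and $J$.

\emph{Step 3: The count.}
By Step~2, the normals of one group expose at most $r(2\nu r)^L$ vertices
in total. A facet is determined by $n$ vertices that its normal exposes.
By \eqref{eq:group_count}, the number of facets is at most
\[
c\,(M\Xi)^n\delta^{-n-\beta}\bigl(r(2\nu r)^L\bigr)^n
\leq c\,\lambda^{-\frac{n+\beta}{2}-\frac nL}\ln^c(1/\lambda).
\]
Since $n/L<\theta$, this proves \eqref{eq:main}.
\end{proof}

\begin{remark}
\label{rem:exponent}
The exponent in \eqref{eq:main} improves on $n-1$ when $\beta<n-2$.
For controllable single-input systems, $\beta=1+1/2+\cdots+1/n$, so this
holds for $n\geq5$. At $n=20$, the exponents are about $11.8$ and $19$.
When $m$ is close to $n$, the standard facet bound can be the better one.
\end{remark}

\section{Explicit Filters on Near-Maximal Sets}
\label{sec:filter}

The input-space normals $-B^\top a_i$ produced by Theorem~\ref{thm:main}
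can point in many directions. We now replace the CBF inequalities by
bounds along the $m$ coordinate directions, without changing
$\mathcal S$. The construction starts from the interpolation of vertex
controls in \cite{Gutman86}.

Let $\mathcal S$ be a simplicial polytope that is feasible with some
gain, with facet functions $h_i(x)=1-a_i^\top x$. For each vertex $y$,
choose $u_y\in\mathcal U$ satisfying \eqref{eq:cbf}. The $n$ vertices of
facet $i$ are linearly independent, so there is a unique
$K_i\in\R^{m\times n}$ with $K_iy=u_y$ at all of them. Define
\[
\kappa_0:=\max_{i,\,y:\ h_i(y)>0}\frac{\|u_y-K_iy\|_\infty}{h_i(y)}.
\]
For $\kappa\geq\kappa_0$, with $\mathbf1$ the vector of ones and all
extrema taken componentwise, let
\begin{equation}
\begin{aligned}
\underline s(x)&:=\max\Bigl\{\underline u,\
\max_i\bigl(K_ix-\kappa h_i(x)\mathbf1\bigr)\Bigr\},\\
\overline s(x)&:=\min\Bigl\{\overline u,\
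\min_i\bigl(K_ix+\kappa h_i(x)\mathbf1\bigr)\Bigr\}.
\end{aligned}
\label{eq:bounds}
\end{equation}
For a nominal input $u_d(x)$, the filter is
\begin{equation}
u^\star(x):=\sat_{[\underline s(x),\,\overline s(x)]}\bigl(u_d(x)\bigr).
\label{eq:filter}
\end{equation}
This is the explicit filter of \cite{Mousavi26} for $m$ parallel families
along the coordinate axes and a diagonal cost matrix.

The next result establishes its feasibility and identifies a region where
it does not intervene.

\begin{theorem}[Componentwise realization]
\label{thm:filter}
Let $\mathcal S$ be as above, let $\kappa\geq\kappa_0$, and let $u_d$ be
locally Lipschitz. Then:
\begin{enumerate}
\item[(i)] $\underline s(x)\leq\overline s(x)$ and
$u^\star(x)\in\mathcal U$ for every $x\in\mathcal S$.
\item[(ii)] From every point of $\mathcal S$, the closed loop has a
unique solution, which stays in $\mathcal S$ for all $t\geq0$.
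\item[(iii)] If $0<\eta<1$ and
$\kappa\geq\kappa_0+\|\overline u-\underline u\|_\infty/\eta$, then
$[\underline s(x),\overline s(x)]=\mathcal U$ for every
$x\in(1-\eta)\mathcal S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every pair $(y,u_y)$ satisfies
\begin{equation}
\|u-K_ix\|_\infty\leq\kappa_0h_i(x)\qquad\forall i.
\label{eq:tube}
\end{equation}
Indeed, both sides vanish if $y$ lies on facet $i$, and otherwise the
definition of $\kappa_0$ applies. These conditions are convex in $(x,u)$.
Hence every $x\in\mathcal S$ admits some $u\in\mathcal U$ satisfying
\eqref{eq:tube}, which proves (i).

For (ii), the formula \eqref{eq:filter} is locally Lipschitz on $\R^n$.
On facet $i$, part (i) forces $u^\star(x)=K_ix$, so
$\dot h_i=-a_i^\top(A+BK_i)x$. By \eqref{eq:cbf}, this linear function is
nonnegative at the vertices of the facet, and thus on the whole facet.
Nagumo's theorem \cite{Blanchini15} gives invariance, and compactness
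gives existence for all $t\geq0$.

For (iii), we have $h_i(x)\geq\eta$ on $(1-\eta)\mathcal S$. Every
$u'\in\mathcal U$ is within $\|\overline u-\underline u\|_\infty$ of an
input satisfying \eqref{eq:tube}. Hence
$\|u'-K_ix\|_\infty\leq\kappa h_i(x)$ for all $i$.
\end{proof}

Combining the two theorems gives a near-maximal filter.

\begin{corollary}[Near-maximal explicit filter]
\label{cor:filter}
Let Assumption~\ref{ass:main} hold, and let $\theta>0$. For every
sufficiently small $\eps>0$, there is a filter \eqref{eq:filter} with
$O(\eps^{-(n+\beta)/2-\theta})$ affine bounds such that, for every
locally Lipschitz $u_d$:
\begin{enumerate}
\item[(i)] Trajectories starting in $(1-\eps)\mathcal V$ stay in
$\mathcal V$, and along them the filter is feasible and
$u^\star\in\mathcal U$ for all $t\geq0$.
\item[(ii)] $u^\star(x)=u_d(x)$ whenever $x\in(1-\eps)\mathcal V$ and
$u_d(x)\in\mathcal U$.
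\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps/2$, and Theorem~\ref{thm:filter}
with $\eta=\eps/2$ and $\kappa$ as in (iii). Then
$(1-\eps)\mathcal V\subseteq(1-\eps/2)^2\mathcal V
\subseteq(1-\eta)\mathcal S$.
\end{proof}

\begin{remark}
When $\mathcal V$ is the maximal safe set, no controller can keep a
larger set safe. The corollary is an existence result, however: the
offline construction uses trajectories that remain in $\mathcal V$, and
we do not bound $\kappa_0$.
\end{remark}

\section{A Lower Bound on the Number of Barriers}
\label{sec:lower}

Without invariance, $O(\eps^{-(n-1)/2})$ facets would suffice for
\eqref{eq:sandwich} \cite{Dudley74}. The next result shows that invariance
forces the facets to be short along the flow wherever a curved part of
$\partial\mathcal V$ consists of extremal trajectories.

\begin{proposition}[Necessary number of barriers]
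\label{prop:lower}
Let Assumption~\ref{ass:main} hold. Suppose that $\partial\mathcal V$ is
smooth with positive principal curvatures near a point $x^\ast$ with
outer normal $q^\ast$. Suppose also that one input $u^\ast$ minimizes
$q^\top Bu$ over $\mathcal U$ for all $q$ near $q^\ast$, and that
$f(x):=Ax+Bu^\ast$ is nonzero and tangent to $\partial\mathcal V$ near
$x^\ast$. Then $N(\eps)\geq c\,\eps^{-n/2}$ for some $c>0$ and all small
$\eps>0$.
\end{proposition}

\begin{proof}
Let $\Gamma\subset\partial\mathcal V$ be a small patch around $x^\ast$,
swept by the flow of $f$ during a time $t_1>0$ from an
$(n-2)$-dimensional transversal section. Let
$\mathcal S=\{x:a_i^\top x\leq1\ \forall i\}$ be controlled invariant and
satisfy \eqref{eq:sandwich}, and put $g(x):=\max_ia_i^\top x$. Call $i$
active at $x$ if $a_i^\top x=g(x)$. If $i$ is active at $x\in\Gamma$,
then
\begin{equation}
1\leq a_i^\top x\leq\sigma_{\mathcal V}(a_i)\leq1+2\eps.
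\label{eq:active}
\end{equation}
By compactness, for small $\Gamma$ and $\eps$, all such $a_i$ are
arbitrarily close to $a^\ast:=q^\ast/\sigma_{\mathcal V}(q^\ast)$. By
\eqref{eq:active} and positive curvature, the part of $\Gamma$ where $i$
is active has diameter $O(\sqrt\eps)$.

Controlled invariance at the point $x/g(x)$ of facet $i$ requires
$a_i^\top f(x/g(x))\leq0$. Hence $a_i^\top f(x)\leq c\eps$ for active $i$.
Along a flow line, $g$ is Lipschitz, and at almost every time
$\dot g=a_i^\top f$ for all active $i$. Thus $\dot g\leq c\eps$, while
$\int_0^{t_1}\dot g\,dt\geq-2\eps$. Markov's inequality, applied to
$c\eps-\dot g$, gives $|\dot g|\leq c_3\eps$ during at least half of the
time, for a constant $c_3$. Consequently, the sets
\[
\Gamma_i:=\{x\in\Gamma:i\text{ is active at }x,\
|a_i^\top f(x)|\leq c_3\eps\}
\]
cover a fixed fraction of the area of $\Gamma$.

The flow line through $x^\ast$ has nonzero velocity and lies in a
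positively curved surface, so its acceleration satisfies
$a^{\ast\top}Af(x^\ast)<0$. Hence, whenever $\Gamma_i\neq\emptyset$, the
derivative $\frac{d}{dt}a_i^\top f=a_i^\top Af$ is uniformly negative on
$\Gamma$. Each flow line therefore spends time $O(\eps)$ in $\Gamma_i$.
The flow lines meeting $\Gamma_i$ have transversal measure
$O(\eps^{(n-2)/2})$. So each $\Gamma_i$ has area $O(\eps^{n/2})$, and the
bound follows.
\end{proof}

\section{Examples}
\label{sec:examples}

This section verifies the hypotheses of Proposition~\ref{prop:lower} in
every dimension $n\geq2$.

\subsection{An Unstable Single-Input System}

Let $A=\operatorname{diag}(1,\ldots,n)$, $B=\mathbf1$,
$\mathcal U=[-1,1]$, and $\mathcal C=[-1,1]^n$. A trajectory is bounded
exactly when $x(0)=-\int_0^\infty e^{-tA}Bu(t)\,dt$, and it then remains
in $\mathcal C$. With $s=e^{-t}$, the maximal safe set therefore has the
support function
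\[
\sigma_{\mathcal V}(q)=\int_0^1|\pi_q(s)|\,ds,\qquad
\pi_q(s):=\sum_{i=1}^nq_is^{i-1}.
\]
Choose $q^\ast$ such that $\pi_{q^\ast}$ has $n-1$ simple roots in
$(0,1)$ and $\pi_{q^\ast}(1)>0$. For nearby $q$, with roots $s_l$ and
$v(s):=[\,1\ s\ \cdots\ s^{n-1}\,]^\top$,
\[
\begin{aligned}
\nabla\sigma_{\mathcal V}(q)&=\int_0^1v(s)\operatorname{sgn}\pi_q(s)\,ds,\\
\nabla^2\sigma_{\mathcal V}(q)&=2\sum_{l=1}^{n-1}
\frac{v(s_l)v(s_l)^\top}{|\pi_q'(s_l)|}.
\end{aligned}
\]
The Hessian is smooth and has rank $n-1$. Hence $\partial\mathcal V$ is
smooth and positively curved near
$x^\ast=\nabla\sigma_{\mathcal V}(q^\ast)$.

Since $q^\top B=\pi_q(1)>0$, we have $u^\ast=-1$. At
$x=\nabla\sigma_{\mathcal V}(q)$,
\[
q^\top Ax=\int_0^1\bigl(s|\pi_q(s)|\bigr)'\,ds=\pi_q(1)=q^\top B,
\]
so $f(x)=Ax-B$ is tangent to the boundary. Its only zero is
$x_e=A^{-1}B$. This differs from $x^\ast$ because
$q^{\ast\top}x_e=\int_0^1\pi_{q^\ast}\,ds<\sigma_{\mathcal V}(q^\ast)$.
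Proposition~\ref{prop:lower} now gives $N(\eps)\geq c\,\eps^{-n/2}$.

Together with Theorem~\ref{thm:main}, this places the worst-case exponent
for bounded maximal safe sets of single-input systems between $n/2$ and
$(n+1+\ln n)/2$.

\subsection{A System Without Control}

The preceding set $\mathcal V$ is invariant under the reversed flow
$\dot x=-A(x-x_e)$. For $\rho>0$, the set
\[
\mathcal V':=\conv\bigl((\mathcal V-x_e)\cup\rho\Ball\bigr)
\]
is therefore invariant for the stable system $\dot x=-Ax$, for which
$B=0$. For small $\rho$, its boundary contains a translate of the curved
patch above. Here $\beta=0$, so Theorem~\ref{thm:main} and
Proposition~\ref{prop:lower} give $N(\eps)=\eps^{-n/2-o(1)}$. For convex
invariant bodies around the origin of asymptotically stable linear
systems, the worst-case exponent is thus exactly $n/2$.

\section{Conclusion}

Under Assumption~\ref{ass:main}, incompatible affine barriers can always
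be replaced by a persistently feasible componentwise saturation filter,
with an arbitrarily small loss of the maximal safe set. For a bounded
number of inputs, the required number of barriers has worst-case exponent
$n/2+O(\log n)$ in $1/\eps$, asymptotically half of that given by the
standard construction. The upper and lower exponents agree when $B=0$.
For $B\neq0$, we have not closed the gap $\beta/2$ between them.

\begin{thebibliography}{99}

\bibitem{Ames17}
A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier
function based quadratic programs for safety critical systems,''
\emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{Xiao22}
W. Xiao and C. Belta, ``High-order control barrier functions,''
\emph{IEEE Trans. Autom. Control}, vol.~67, no.~7, pp.~3655--3662, 2022.

\bibitem{Mousavi25}
S. S. Mousavi, X. Tan, and A. D. Ames, ``From vertices to convex hulls:
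Certifying set-wise compatibility for CBF constraints,''
\emph{IEEE Control Syst. Lett.}, vol.~9, pp.~3011--3016, 2025.

\bibitem{Villanueva26}
M. E. Villanueva and B. Houska, ``Verifying control invariance of
H-polytopes is coNP-complete,'' arXiv:2610.36773, 2026.

\bibitem{Lavretsky25}
E. Lavretsky and M. Menner, ``Servo-controllers for linear time-invariant
systems with operational constraints,'' in \emph{Amer. Control Conf.},
2025, pp.~4909--4916.

\bibitem{Cohen25}
M. H. Cohen, E. Lavretsky, and A. D. Ames, ``Compatibility of multiple
control barrier functions for constrained nonlinear systems,'' in
\emph{IEEE Conf. Decis. Control}, 2025, pp.~771--778.

\bibitem{Mousavi26}
S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, ``Feasibility and
explicit safety filters for control barrier functions in linear
systems,'' arXiv:2604.04235, 2026.

\bibitem{Gutman86}
P.-O. Gutman and M. Cwikel, ``Admissible sets and feedback control for
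discrete-time linear dynamical systems with bounded controls and
states,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~4,
pp.~373--376, 1986.

\bibitem{Blanchini96}
F. Blanchini and S. Miani, ``Constrained stabilization of continuous-time
linear systems,'' \emph{Syst. Control Lett.}, vol.~28, no.~2,
pp.~95--102, 1996.

\bibitem{Blanchini15}
F. Blanchini and S. Miani, \emph{Set-Theoretic Methods in Control},
2nd~ed. Birkh\"auser, 2015.

\bibitem{Dudley74}
R. M. Dudley, ``Metric entropy of some classes of sets with
differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, no.~3,
pp.~227--236, 1974.

\bibitem{Arya22}
R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount, ``Optimal bound on
the combinatorial complexity of approximating polytopes,''
\emph{ACM Trans. Algorithms}, vol.~18, no.~4, 2022.

\bibitem{Barany88}
I. B\'ar\'any and D. G. Larman, ``Convex bodies, economic cap coverings,
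random polytopes,'' \emph{Mathematika}, vol.~35, no.~2, pp.~274--291,
1988.

\bibitem{Devillers16}
O. Devillers, M. Glisse, X. Goaoc, and R. Thomasse, ``Smoothed complexity
of convex hulls by witnesses and collectors,'' \emph{J. Comput. Geom.},
vol.~7, no.~2, pp.~101--144, 2016.

\bibitem{Miller15}
G. L. Miller, R. Peng, A. Vladu, and S. C. Xu, ``Improved parallel
algorithms for spanners and hopsets,'' in \emph{ACM Symp. Parallelism in
Algorithms and Architectures}, 2015, pp.~192--201.

\bibitem{John48}
F. John, ``Extremum problems with inequalities as subsidiary
conditions,'' in \emph{Studies and Essays Presented to R. Courant on his
60th Birthday}. Interscience, 1948, pp.~187--204.

\bibitem{Aubin91}
J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, 1991.

\end{thebibliography}

\end{document}
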